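# Order Dimension and the Redundancy of Universal Codes for Distributions Over Ordered Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a finite ordered set, consider the model of all distributions $P$ with $a\le b\Rightarrow P(a)\ge P(b)$. We compare its minimax redundancy $R_{\min}$ with the redundancy $\ln S$ of Shtarkov's code. Here $S=\sum_a 1/N(a)$, and $N(a)$ counts the elements $b\le a$. The comparison is governed by the dimension $d$ of the order. For $d\le3$, which includes all trees, the code is optimal up to an additive term $(1+o(1))\ln R_{\min}$. For each fixed $d\ge4$, the ratio $\ln S/R_{\min}$ is asymptotically at most $\frac32+\sum_{j=5}^d\frac1j$. This bound is exact for $d=4$, and its order of growth, $\log d$, is best possible. For $d\ge8$, a planted dense subgraph conjecture implies that no polynomial-time algorithm finds codes with a guaranteed ratio below $\frac12\lfloor\log_2d\rfloor$. For weighted orders, the same barrier applies to estimating $R_{\min}$, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

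*Index terms*—Hardness of approximation, minimax redundancy, order dimension, tree, universal code, universal predictor.

### CONTENTS

I. The Problem
II. Motivation
III. Orders of dimension at most three
IV. Preview of the argument
V. Relativization and scales
VI. Reduction of the dimension
VII. Towers
VIII. Limits of computation
IX. Conclusions and final comments
Appendix
References

## I. THE PROBLEM

Let $\Lambda$ be a finite ordered set whose elements, the *nodes*, carry weights $\mu(a)>0$. For a function $f$ on $\Lambda$ and a set $B\subseteq\Lambda$ we write $f(B)=\sum_{a\in B}f(a)$. The *left section* of $a$ is $a^\downarrow=\{b:b\le a\}$, and $N(a)=\mu(a^\downarrow)$. A set is *hereditary* if it contains the left section of each of its nodes.

The *order model* $\mathcal P(\Lambda)$ consists of the probability distributions $P$ with
$$a\le b\ \Rightarrow\ \frac{P(a)}{\mu(a)}\ge\frac{P(b)}{\mu(b)} .$$
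The *unweighted* case $\mu\equiv1$ is the model of Petersen and Topsøe [1], whose notation we mostly keep. A node with integer weight $k$ may be thought of as $k$ letters known to be equally probable. Weights are allowed unless we say otherwise.

A *predictor* is a distribution $Q$ on $\Lambda$. We identify it with the code whose lengths are $\ln(1/Q(a))$. With $D$ denoting Kullback–Leibler divergence, the *redundancy* of $Q$ and the *minimax redundancy* are
$$R(Q)=\max_{P\in\mathcal P(\Lambda)}D(P\|Q),\qquad R_{\min}=\min_QR(Q).$$
The minimum is attained by the *universal predictor* $P^*$, which is positive at every node.

For a non-empty hereditary set $I$, let $U_I$ be the restriction of $\mu$ to $I$, normalized to a distribution. Put
$$S=\sum_{a\in\Lambda}\frac{\mu(a)}{N(a)},\qquad \hat P(a)=\frac1S\,\frac{\mu(a)}{N(a)} .\tag{1}$$
This is Shtarkov's normalized maximum likelihood predictor [2] for the order model.

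*Proposition 1.1:* For every predictor, $R(Q)=\max_ID(U_I\|Q)$. Moreover, $R(\hat P)=\ln S$, and hence $R_{\min}\le\ln S$. [Proof in appendix]

We shall often use the inequality
$$P(F)\ln\frac1{Q(F)}\le D(P\|Q)+\ln2,\qquad F\subseteq\Lambda,\tag{2}$$
which follows by data processing applied to the partition $\{F,\Lambda\setminus F\}$.

The predictor $\hat P$ can be written down at once for any order. Our problem is to decide how far it is from being optimal, and whether an efficient algorithm can do substantially better.

The answer involves the *dimension* of Dushnik and Miller [3]. The order has dimension at most $d$ if there are injective maps $p_1,\dots,p_d:\Lambda\to\{1,2,\dots\}$ such that
$$a\le b\iff p_i(a)\le p_i(b)\ \text{ for all }i.\tag{3}$$
Let $\rho(d)$ be the upper limit of $\ln S/R_{\min}$ as $S\to\infty$, taken over orders of dimension at most $d$. Put
$$\theta_3=1,\qquad \theta_d=\frac32+\sum_{j=5}^d\frac1j\quad(d\ge4),\qquad \ell=\lfloor\log_2d\rfloor .$$
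We shall prove that $(\ell+1)/2\le\rho(d)\le\theta_d$ for all $d\ge3$. Table I gives some values.

| $d$ | $\le3$ | $4$ | $8$ | $16$ | $64$ |
|---|---|---|---|---|---|
| lower bound | $1$ | $1.5$ | $2$ | $2.5$ | $3.5$ |
| upper bound | $1$ | $1.5$ | $2.14$ | $2.80$ | $4.17$ |

Table I. Bounds on $\rho(d)$.

Below, $C$ denotes an absolute constant and $C_d$ a constant depending only on $d$. Their values may change from one occurrence to the next.

## II. MOTIVATION

For a linear order, the universal predictor was found in closed form by Ryabko [4]. Sources with partially ordered probabilities were taken up by Ryabko and Topsøe [5]. Petersen and Topsøe [1] solved the problem exactly for co-trees, the orders in which each non-maximal node has one immediate successor. Topsøe [6] connected the problem with isotone regression. By the redundancy–capacity theorem, these results also give the capacity of the channel $I\mapsto U_I$.

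Co-trees are special because their models are simplices. Already for a tree, the model can have exponentially many extreme points. In [1], trees are singled out as at least equally interesting for applications, and closed expressions for their universal objects are judged to be out of reach. Two questions remain: how should one code for a general order, and what does it cost?

Theorem 3.1 answers both, up to a logarithmic error term, for all orders of dimension at most three. Theorems 6.1 and 7.1 show that the formula (1) ceases to be asymptotically optimal exactly at dimension four, and that its worst-case loss is a factor of order $\log d$. These three theorems are unconditional. Theorems 8.1 and 8.2 show, under complexity assumptions stated in Section VIII, that a loss of this order cannot be avoided in polynomial time. We know of no earlier work relating redundancy to order dimension.

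The results can also be read as a comparison of two classical criteria, since $\ln S$ is the minimax *regret* of the model [2]. For general models, regret cannot be bounded in terms of redundancy; see Boucheron, Garivier and Gassiat [7]. For linear orders and long samples, both quantities were studied by Shamir [8] and by Drmota, Shamir and Szpankowski [9]. Here, as in [1], there is a single observation, and the difficulty lies in the order.

Several tools are borrowed. Measuring code lengths relative to $R_{\min}$ is the relativization of [1]. The three-dimensional case uses shallow cuttings from computational geometry [10]–[12]. The cuts of Section VI are modelled on Bentley's $k$-d trees [13], and the lower bounds use the familiar sparseness of small sets in random graphs.

## III. ORDERS OF DIMENSION AT MOST THREE

Trees, co-trees and series-parallel orders have dimension at most two. Orders whose diagram is a tree as an undirected graph have dimension at most three, and so do orders with a planar diagram and a least element [14]. The same holds for arbitrary subsets of a three-dimensional grid.

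*Theorem 3.1:* If $\Lambda$ has dimension at most three, then
$$R_{\min}\le\ln S\le R_{\min}+\ln(R_{\min}+2)+\ln\ln(R_{\min}+2)+C .$$
[Proof in appendix]

In an unweighted order, the $k$th node of a linear extension has $N(a)\le k$. Hence $S\ge\ln|\Lambda|$, and we obtain the following.

*Corollary 3.1:* Uniformly over unweighted orders of dimension at most three,
$$R_{\min}=(1+o(1))\ln\sum_{a\in\Lambda}\frac1{|a^\downarrow|}\qquad\text{as }|\Lambda|\to\infty .$$

The term $\ln(R_{\min}+2)$ is needed, with coefficient one, even for trees. Consider the *star* consisting of a least node and $m\ge2$ incomparable nodes above it. Here $S=1+m/2$. Let $Q$ give probability $1/2$ to the least node and $1/(2m)$ to each other node. For a hereditary set with $k$ nodes,
$$D(U_I\|Q)=\ln(2m)-\frac{\ln m}{k}-\ln k\le\ln m-\ln\ln m .$$
Thus $\ln S\ge R_{\min}+\ln(R_{\min}+2)-C$ for stars.

## IV. PREVIEW OF THE ARGUMENT

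To bound $S$ we must bound the number of nodes with small left sections. Think of these nodes as points in $d$-space, carrying the mass $e^{R_{\min}}P^*$. The total mass is $M=e^{R_{\min}}$. The only property of $P^*$ that we use is that a set of small mass cannot make up nearly all of a hereditary set.

Cut space into boxes, with about $M^{1/d}$ slabs in each direction. Keep the box containing the most points, together with everything below these points. This costs a factor of about $M$ in the number of points. The box itself has small mass. Hence a fair share of the retained points lie below the box in some fixed coordinate. For these points that coordinate no longer matters, and we are left with a problem of dimension $d-1$.

Starting afresh in each dimension would give a ratio of order $d$. However, the cuts already made remain useful. In dimension $j$ we only have to refine each coordinate from $M^{1/(j+1)}$ to $M^{1/j}$ slabs, which costs a factor $M^{1/(j+1)}$. This is the origin of the harmonic sum in $\theta_d$. In dimension three, a shallow cutting finishes the count.

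## V. RELATIVIZATION AND SCALES

Put
$$r=R_{\min}+2,\qquad w=e^{R_{\min}}P^* .$$
Thus $-\ln w$ is the relativized universal code of [1]. For $\lambda>0$ we also use the truncation
$$w_\lambda(a)=\min\{w(a),\lambda\mu(a)\}.$$

*Lemma 5.1:* If $I$ is hereditary, $F\subseteq I$ and $w_\lambda(F)\le e^{-2}$, then
$$\mu(I)\le r\Big(\mu(I\setminus F)+\frac1\lambda\Big).$$
[Proof in appendix]

For $s>0$, the set $\Lambda_s=\{a:N(a)\le s\}$ is hereditary. The next lemma lets us treat one scale $s$ at a time. Because of the truncation, the number of scales does not enter the result.

*Lemma 5.2:* Let $A,\theta\ge1$, and suppose that for all $s>0$,
$$\frac{\mu(\Lambda_s)}s\le A\big(1+w_{1/s}(\Lambda_s)\big)^\theta .\tag{4}$$
Then
$$S\le2A\Big(81\,e^{R_{\min}}\ln\big(rSe^{-R_{\min}}\big)\Big)^\theta .\tag{5}$$
[Proof in appendix]

Multiplying all weights by a constant changes neither the model nor $w$. It is therefore enough to prove (4) for $s=1$ and arbitrary weights. From now on we write $v=w_1$. Note that $v\le\mu$.

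## VI. REDUCTION OF THE DIMENSION

We work with partial descriptions of the order. Let $X\subseteq\Lambda$ be hereditary, possibly empty, and let
$$p=(p_1,\dots,p_j):X\to\{0,1,2,\dots\}^j .$$
Vectors are compared coordinatewise, and $X[c]=\{u\in X:p(u)\le c\}$. We call $(X,p)$ a *$j$-chart* if:

- (C1) $a\le b$ implies $p(a)\le p(b)$;
- (C2) each $p_i$ takes each positive value at most once;
- (C3) $\mu(X[p(a)])\le1$ for every $a\in X$.

By (C1), every set $X[c]$ is hereditary in $\Lambda$. The maps in (3) make $\Lambda_1$ a $d$-chart.

In dimension three we need the following published result.

*Shallow cutting lemma* ([11], [12], building on [10]): There is an absolute constant $c_0\ge1$ with the following property. Let $Y$ be a finite set of points in $\mathbb R^3$, no two sharing a coordinate, and let $k\ge1$ be an integer. Then there are at most $c_0(1+|Y|/k)$ orthants $\{x:x\le c\}$, where $c$ may have infinite coordinates, such that:

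- each orthant contains at most $c_0k$ points of $Y$;
- every $x$ with $|\{y\in Y:y\le x\}|\le k$ lies in one of the orthants.

*Lemma 6.1 (three coordinates):* Every 3-chart satisfies $\mu(X)\le Cr(1+v(X))$. [Proof in appendix]

Higher dimensions are handled by two operations.

*Lemma 6.2 (cut):* Let $(X,p)$ be a $j$-chart, let $i$ be one of its coordinates, let $\phi\ge0$ be a function on $X$, and let $\beta\ge1$. Then there is a $j$-chart $(X',p')$ with $X'\subseteq X$, in which $p'$ is obtained from $p$ by changing some values of $p_i$ to $0$, such that
$$1+\mu(X)\le2\beta\big(1+\mu(X')\big),\qquad \phi\big(\{u\in X':p_i'(u)>0\}\big)\le\frac{\phi(X)}\beta .$$
[Proof in appendix]

*Lemma 6.3 (drop):* Let $(X,p)$ be a $j$-chart with $j\ge2$. Suppose that the set $F$ of nodes with all coordinates positive has $v(F)\le e^{-2}$. Then, for some $i$, the set $X'=\{u\in X:p_i(u)=0\}$ with the remaining coordinates is a $(j-1)$-chart, and
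$$1+\mu(X)\le jr\big(1+\mu(X')\big).$$
[Proof in appendix]

We now combine the operations. Let $d\ge4$ and put
$$M=e^2\,2^{d^2}\big(1+v(\Lambda_1)\big).$$
Start with the $d$-chart on $\Lambda_1$. Each coordinate carries a *multiplier* $g_i\ge1$, initially equal to $1$. For the current chart define
$$\phi(u)=v(u)\prod_{i:\,p_i(u)>0}g_i,\qquad \Phi=\phi(X).$$
To *cut coordinate $i$ by $\beta$* means to apply Lemma 6.2 with this $\phi$ and then replace $g_i$ by $\beta g_i$.

A cut at most doubles $\Phi$. Indeed, the nodes with $p_i'>0$ contribute at most $\beta\cdot\Phi/\beta$ afterwards, and $\phi$ does not increase at any other node. A drop does not increase $\Phi$. We shall make at most $d^2$ cuts, so throughout the procedure
$$\Phi\le e^{-2}M.\tag{6}$$

The procedure has phases $j=d,d-1,\dots,4$. Phase $j$ begins with a $j$-chart. We cut each of its coordinates once by $\beta_j$, where
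$$\beta_d=M^{1/d},\qquad \beta_j=M^{1/j-1/(j+1)}\quad(j<d).$$
All $j$ multipliers are then equal to $M^{1/j}$. A node with all coordinates positive now has $\phi(u)=Mv(u)$. By (6), Lemma 6.3 applies, and we end the phase by dropping a coordinate.

Phase $j$ reduces $1+\mu(X)$ by a factor of at most $jr(2\beta_j)^j$. We have $\beta_d^d=M$ and $\beta_j^j=M^{1/(j+1)}$ for $j<d$. The final 3-chart $(X,p)$ therefore satisfies
$$1+\mu(\Lambda_1)\le C_d\,r^{d-3}M^{\theta_d-1/2}\big(1+\mu(X)\big).\tag{7}$$

Its three multipliers equal $M^{1/4}$. By (6), the nodes with at least two positive coordinates have total $v$-mass at most $M^{1/2}$. For each $i$, the nodes whose coordinates other than $p_i$ vanish all lie in $X[p(a)]$, where $a$ is one of them with largest $p_i$. By (C3), their total weight is at most $1$. Hence $v(X)\le M^{1/2}+3$, and Lemma 6.1 gives $1+\mu(X)\le CrM^{1/2}$.

Inserting this in (7), we have proved that
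$$\text{(4) holds with }A=C_d\,r^{d-2}\text{ and }\theta=\theta_d .\tag{8}$$
Lemma 5.2 now leads to the main upper bound.

*Theorem 6.1:* If $\Lambda$ has dimension at most $d$, where $d\ge4$, then
$$R_{\min}\le\ln S\le\theta_dR_{\min}+C_d\ln(R_{\min}+2).$$
In particular, $\rho(d)\le\theta_d$. [Proof in appendix]

The error term does not depend on the number of nodes or on the weights. The representation (3) is used only in the proof; it is not needed to compute $\hat P$.

## VII. TOWERS

We next construct orders for which $R_{\min}$ is much smaller than $\ln S$. The aim is to have many nodes with small left sections, while no small hereditary set consists mainly of such nodes.

Let $m\ge1$ and $\eta>0$. Call a set $X\subseteq\Lambda$ *$(m,\eta)$-guarded* if $U_I(X)\le\eta$ for every non-empty hereditary $I$ with $\mu(I)<\mu(X)/m$.

*Lemma 7.1:* Suppose that $\Lambda$ has a least node $\bot$ and is partitioned into $T$ sets, each of them $(m,\eta)$-guarded. Then
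$$R_{\min}\le\ln(Tm)+T\eta\ln\frac{\mu(\Lambda)}{\mu(\bot)} .$$
[Proof in appendix]

Fix an integer $h\ge1$. Let $\Delta$ be a large integer and put
$$q=\Delta^{h+2},\quad L=\lceil4\ln\Delta\rceil,\quad K=L^2,\quad G=2(2K)^h,\quad m=2K^h\Delta^2 .\tag{9}$$
From here on, constants in $O(\cdot)$ may depend on $h$. Note that $\ln G=O(\ln\ln\Delta)$ and $\ln m=2\ln\Delta+O(\ln\ln\Delta)$.

Let $V$ be a set with $n\ge q$ elements. The random *tower of height $h$ under $V$* is built as follows.

- For each binary word $\sigma$ of length $i\le h$, take a *layer* $V_\sigma$ of $n_i=\lceil n/\Delta^i\rceil$ nodes, each of weight $K^i$. The layer of the empty word is $V$.
- For each $\sigma$ of length $i<h$, choose a uniformly random injection $V_\sigma\to V_{\sigma0}\times V_{\sigma1}$. This is possible because $n_i\le\Delta n_{i+1}\le n_{i+1}^2$. Place each node above the two components of its image, and take the transitive closure.
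- Add a least node $\bot$ of weight $\lceil n/q\rceil$, counted as one more layer.

A node of $V$ has exactly one node of each layer in its left section. The hereditary set generated by a set $B\subseteq V$ therefore has weight at most
$$\mu(\bot)+G|B| .\tag{10}$$
The whole tower has weight at most $\mu(\bot)+Gn$.

Section VIII uses a variant. Take two copies of the tower and identify their least nodes. Given a weighted set $E\subseteq V\times V$, add each pair $(x,y)\in E$ as a new node, above $x$ in the first copy and above $y$ in the second. We call the result the *double tower with roof $E$*.

*Lemma 7.2:* The tower has dimension at most $2^{h+1}$, and every double tower has dimension at most $2^{h+2}$. With probability $1-O(\Delta^{-2})$, all layers are $(m,1/L)$-guarded, both in the tower and in every double tower built from it. (The roof is not counted as a layer.) [Proof in appendix]

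Integer weights can be removed at little cost. Let $\Lambda^\circ$ be the unweighted order obtained by replacing each node $a$ with a chain of $\mu(a)$ nodes. Whenever $a<b$, the whole chain of $a$ lies below the whole chain of $b$.

*Lemma 7.3:* The order $\Lambda^\circ$ has the same dimension as $\Lambda$, and
$$S(\Lambda^\circ)\ge S(\Lambda),\qquad R_{\min}(\Lambda^\circ)\le R_{\min}(\Lambda)+\ln\big(1+\ln\max_a\mu(a)\big).$$
Summing a predictor $Q^\circ$ on $\Lambda^\circ$ over the chains gives a predictor $Q$ on $\Lambda$ with $R(Q)\le R(Q^\circ)$. [Proof in appendix]

*Theorem 7.1:* Fix $d\ge4$. For every large $\Delta$ there is an unweighted order of dimension at most $d$ with
$$R_{\min}\le2\ln\Delta+O(\ln\ln\Delta),\qquad \ln S\ge(\ell+1)\ln\Delta-O(\ln\ln\Delta).$$
Consequently $(\ell+1)/2\le\rho(d)\le\theta_d$. In particular, $\rho(4)=3/2$ and $\rho(d)=\Theta(\log d)$. [Proof in appendix]

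## VIII. LIMITS OF COMPUTATION

For a tower, a predictor much better than $\hat P$ is easy to find. A suitable roof changes this. We treat separately the tasks of finding a good code and of estimating $R_{\min}$. Algorithms for these tasks may be randomized, with success probability at least $2/3$.

For the first task we use a special case of the planted form of the Dense versus Random conjecture [15], [16].

*Planted dense subgraph conjecture:* For every sufficiently small fixed $\alpha>0$, no randomized polynomial-time algorithm distinguishes the following two random graphs on $n$ vertices with error probability $o(1)$. Here $k=n^\alpha$, and all choices are independent.

- *Null model:* each pair is an edge with probability $n^{\alpha-1}$.
- *Planted model:* each vertex joins a set $Z$ with probability $k/n$. Pairs inside $Z$ are edges with probability $k^{\alpha/2-1}$, and other pairs with probability $n^{\alpha-1}$.

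Dhawan, Mao and Wein [17, Theorem 2.2] proved that polynomial tests of degree $n^{o(1)}$ fail for these parameters.

*Theorem 8.1:* Assume the planted dense subgraph conjecture, and fix $d\ge8$ and $0<\varepsilon<1$. Then no polynomial-time algorithm finds a predictor with
$$R(Q)\le(1-\varepsilon)\ln|\Lambda|$$
for all sufficiently large unweighted orders $\Lambda$ of dimension at most $d$ that satisfy
$$R_{\min}\le\Big(\frac2\ell+\varepsilon\Big)\ln|\Lambda| .$$
[Proof in appendix]

The fixed-length code, which ignores the order, has redundancy $\ln|\Lambda|$. Under the conjecture it is thus hard to improve noticeably on that code, even when the optimum is only a small fraction of $\ln|\Lambda|$. Theorem 6.1 gives a converse: for large orders with $R_{\min}\le(1/\theta_d-\varepsilon)\ln|\Lambda|$, the predictor $\hat P$ has redundancy at most $(1-\varepsilon)\ln|\Lambda|$. Both thresholds, $2/\ell$ and $1/\theta_d$, are of order $1/\log d$.

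For the second task we use a worst-case assumption. The *Small-Set Expansion Hypothesis* of Raghavendra and Steurer [18] states that for every $\eta>0$ there is a $\delta>0$ such that the following two cases are NP-hard to distinguish for a regular graph:

- some set containing a fraction $\delta$ of the vertices has edge expansion at most $\eta$;
- every such set has edge expansion at least $1-\eta$.

*Theorem 8.2:* Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $d\ge8$, a ratio $1\le\xi<\ell/2$ and a constant $b\ge0$. Then no polynomial-time algorithm computes, for every order of dimension at most $d$ with rational weights, a number $z$ with
$$R_{\min}\le z\le\xi R_{\min}+b .$$
[Proof in appendix]

By Theorem 6.1, $z=\ln S$ meets this requirement for every $\xi>\theta_d$ and a suitable $b$.

## IX. CONCLUSIONS AND FINAL COMMENTS

Assigning to each node a probability inversely proportional to the size of its left section is asymptotically optimal up to dimension three. In dimension four the worst-case asymptotic ratio is exactly $3/2$, and in dimension $d$ it is of order $\log d$. Under the assumptions of Section VIII, efficient algorithms can improve this ratio by at most a constant factor.

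Some questions remain. We have not determined $\rho(d)$ for $d\ge5$. Asymptotically, our bounds place $\rho(d)/\ln d$ between $1/(2\ln2)\approx0.72$ and $1$. We do not know whether the iterated logarithm in Theorem 3.1 is needed. The hardness results say nothing about dimensions four to seven, and we have not derived them from $\mathrm P\ne\mathrm{NP}$ alone.

## APPENDIX

The proofs are given in logical order.

*Proof of Proposition 1.1:* Each $U_I$ belongs to the model. For $P\in\mathcal P(\Lambda)$, the sets $\{a:P(a)/\mu(a)>t\}$ are hereditary, and integration over $t>0$ writes $P$ as a mixture of distributions $U_I$. The first claim follows by convexity of divergence.

Next, $N(a)P(a)/\mu(a)\le P(a^\downarrow)\le1$. Thus $P\le S\hat P$ and $D(P\|\hat P)\le\ln S$. Equality holds for the point mass at a minimal node. ∎

*Proof of Lemma 5.1:* We may assume $I\ne\emptyset$. Let $F_1=\{a\in F:w(a)\le\lambda\mu(a)\}$. The hypothesis gives $P^*(F_1)\le e^{-r}$ and $\mu(F\setminus F_1)\le1/\lambda$. By (2),
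$$r\,U_I(F_1)\le R_{\min}+\ln2\le r-1 .$$
Hence $\mu(I)\le r\mu(I\setminus F_1)\le r(\mu(I\setminus F)+1/\lambda)$. ∎

*Proof of Lemma 5.2:* Let $\mathcal S$ be the set of numbers $s=2^i$, $i\in\mathbb Z$, for which some node has $s/2<N(a)\le s$. Then
$$S\le2\sum_{s\in\mathcal S}\frac{\mu(\Lambda_s)}s .$$
Put $W_s=w_{2r/s}(\Lambda_s)$. For $s\in\mathcal S$ we have $W_s>e^{-2}$. Otherwise Lemma 5.1, with $I=F=\Lambda_s$, would give $\mu(\Lambda_s)\le s/2$, although $\Lambda_s$ contains a left section of larger weight. Therefore $1+w_{1/s}(\Lambda_s)\le9W_s$. By (4), and since $\theta\ge1$,
$$S\le2A\Big(9\sum_{s\in\mathcal S}W_s\Big)^\theta .\tag{11}$$

Put $y(a)=2r\mu(a)/N(a)$. A node $a$ contributes to $W_s$ only if $s\ge N(a)$. Its total contribution to the sum in (11) is thus at most
$$\sum_{i\ge0}\min\{w(a),2^{-i}y(a)\}\le w(a)\Big(3+\log_2\Big(1+\frac{y(a)}{w(a)}\Big)\Big).$$
Write $x=Se^{-R_{\min}}\ge1$. We have $w(\Lambda)=e^{R_{\min}}$ and $y(\Lambda)=2rS$. Jensen's inequality and $rx\ge2$ give
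$$\sum_{s\in\mathcal S}W_s\le e^{R_{\min}}\big(3+\log_2(1+2rx)\big)\le9e^{R_{\min}}\ln(rx).$$
Together with (11), this proves (5). ∎

*Proof of Lemma 6.1:* Assume $X\neq\emptyset$. Put $\tau=1/(2e^2c_0)$, and let $T$ be a large number. Represent each $u\in X$ by $\lceil Tw_\tau(u)\rceil$ points in the open cube $p(u)-(0,1)^3$, with no two points sharing a coordinate. Let $Y$ be the set of all these points and put $k=\lfloor2T\tau\rfloor$.

Since $p$ takes integer values, the points of $Y$ below $p(a)$ are exactly those representing nodes of $X[p(a)]$. By (C3) there are at most $T\tau+|X|$ of them, and this is at most $k$ for large $T$.

The shallow cutting lemma therefore covers $X$ by hereditary sets $X[c]$. For large $T$ their number is at most
$$c_0\Big(1+\frac{|Y|}k\Big)\le c_0\Big(1+\frac{2v(X)}\tau\Big).$$
All points representing nodes of $X[c]$ lie below $c$. Hence $Tw_\tau(X[c])\le c_0k$, so $w_\tau(X[c])\le e^{-2}$. Lemma 5.1 with $I=F=X[c]$ gives $\mu(X[c])\le r/\tau$. Summing over the cover finishes the proof. ∎

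*Proof of Theorem 3.1:* The set $\Lambda_1$ is a 3-chart. By Lemma 6.1, (4) holds with $A=Cr$ and $\theta=1$. With $x=Se^{-R_{\min}}$, inequality (5) becomes
$$x\le Cr\ln(rx).$$
Using $\ln t\le\sqrt t$, we first obtain $x\le Cr^3$. Substituting this in the logarithm gives $x\le Cr\ln r$. Now take logarithms. ∎

*Proof of Lemma 6.2:* Go through the nodes with $p_i>0$ in increasing order of $p_i$. Collect them in a *segment* as long as its $\phi$-mass stays at most $\phi(X)/\beta$. A node that would violate this bound is set aside as a *separator*, and a new segment begins after it. Segments may be empty. Finally, add all nodes with $p_i=0$ to the first segment.

A separator and the segment preceding it have total mass greater than $\phi(X)/\beta$. The number $t$ of separators therefore satisfies $t<\beta$. Each separator has weight at most $1$, by (C3). If $B$ is a segment of largest weight, then
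$$1+\mu(X)\le(t+1)(1+\mu(B))\le2\beta(1+\mu(B)).$$

Let $X'=\bigcup_{a\in B}X[p(a)]$, a hereditary set containing $B$. Put $p_i'=p_i$ on $B$ and $p_i'=0$ on $X'\setminus B$, and keep the other coordinates. Both stated inequalities now hold.

It remains to check that $(X',p')$ is a chart. The segment $B$ consists of all nodes of $X$ whose $p_i$-value lies in a certain interval. Hence
$$p_i(u)<p_i(a)\qquad\text{for all }u\in X'\setminus B,\ a\in B.\tag{12}$$
Thus $p_i'$ is a non-decreasing function of $p_i$ on $X'$, which gives (C1). Property (C2) is clear.

For (C3), let $u\in X'$ and choose $a\in B$ with $p(u)\le p(a)$. Suppose that $u'\in X'$ and $p'(u')\le p'(u)$. Then $p'(u')\le p(a)$. If $u'\in B$, then $p(u')=p'(u')$. If not, the two vectors differ only in coordinate $i$, where (12) applies. In both cases $u'\in X[p(a)]$, and this set has weight at most $1$. ∎

*Proof of Lemma 6.3:* Choose $i$ so that $X'=\{p_i=0\}$ has largest weight. Lemma 5.1 with $\lambda=1$ gives
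$$\mu(X)\le r\big(\mu(X\setminus F)+1\big)\le r\big(j\mu(X')+1\big).$$
The stated inequality follows because $1+r\le jr$. The set $X'$ is hereditary by (C1). Deleting a coordinate which vanishes on $X'$ changes no comparison within $X'$, so (C1)–(C3) are preserved. ∎

*Proof of Theorem 6.1:* By (8) and (5),
$$\ln S\le\theta_dR_{\min}+(d-2)\ln r+\theta_d\ln\ln(rS)+C_d .$$
Since $\theta_d\ln\ln(rS)\le\frac12\ln(rS)+C_d$, we first get $\ln S\le C_dr$. Consequently $\ln\ln(rS)\le\ln r+C_d$. Substituting this and using $r\ge2$ proves the inequality of the theorem. That inequality shows that $S\to\infty$ forces $R_{\min}\to\infty$, whence $\rho(d)\le\theta_d$. ∎

*Proof of Lemma 7.1:* We may assume that the classes $X_1,\dots,X_T$ are non-empty. Put $Q(a)=\mu(a)/(T\mu(X_t))$ for $a\in X_t$. Then
$$D(U_I\|Q)=\sum_tU_I(X_t)\ln\frac{T\mu(X_t)}{\mu(I)} .$$
If $\mu(I)\ge\mu(X_t)/m$, the logarithm is at most $\ln(Tm)$. Otherwise $U_I(X_t)\le\eta$, and the logarithm is at most $\ln(Tm)+\ln(\mu(\Lambda)/\mu(\bot))$, because $\bot\in I$. Sum over $t$ and apply Proposition 1.1. ∎

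*Proof of Lemma 7.2:* For each word $\pi$ of length $h$, the set $\{\bot\}\cup V_\pi$ is a star and has dimension at most two. Map the tower into the product of these $2^h$ stars as follows. The $\pi$-entry of a node $u$ is the node of $V_\pi$ in $u^\downarrow$ if there is one, and $\bot$ otherwise.

This map preserves order. It is injective on each layer, by induction from the deepest layers. Suppose that the image of $u\in V_\sigma$ is at most that of $u'\in V_{\sigma'}$. Then $\sigma$ extends $\sigma'$, and the node of $V_\sigma$ in the left section of $u'$ has the same image as $u$. That node is therefore $u$, so $u\le u'$. Hence the map is an order embedding, and the dimension is at most $2\cdot2^h$. The same argument embeds a double tower in a product of $2^{h+1}$ stars.

Next fix a word $\sigma$ of length $i<h$, and write $n'=n_{i+1}$. We claim that the following holds with probability $1-O(\Delta^{-2})$:

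(∗) For every integer $t\le n'/\Delta$ and all $B_0\subseteq V_{\sigma0}$, $B_1\subseteq V_{\sigma1}$ of size at most $t$, at most $Lt$ nodes of $V_\sigma$ are mapped into $B_0\times B_1$.

It suffices to consider sets of size exactly $t\ge1$. Any $Lt$ specified nodes all land in $B_0\times B_1$ with probability at most $(t/n')^{2Lt}$. Put $z=n'/(\Delta t)\ge1$. The probability of failure for this $t$ is at most
$$\binom{n'}t^2\binom{\Delta n'}{Lt}\Big(\frac t{n'}\Big)^{2Lt}\le\Big[(e\Delta z)^2\Big(\frac e{Lz}\Big)^L\Big]^t\le\big(e^2\Delta^{-2}\big)^t ,$$
where we used $L\ge e^2$ and $L\ge4\ln\Delta$. Summation over $t$ proves the claim. There are fewer than $2^h$ words $\sigma$ to consider.

Assume (∗) for all of them. Let $I$ be a non-empty hereditary set in the tower or in a double tower, with $\mu(I)<\mu(V_\sigma)/m$ and $\sigma$ of length $i<h$. Let $t$ be the larger of $|I\cap V_{\sigma0}|$ and $|I\cap V_{\sigma1}|$. Then $K^{i+1}t\le\mu(I)$, so $t\le n_i/\Delta^2\le n_{i+1}/\Delta$. By (∗),
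$$\mu(I\cap V_\sigma)\le K^iLt\le\frac LK\,\mu(I)=\frac{\mu(I)}L .$$

Finally, the layers of depth $h$ and the layer $\{\bot\}$ have weight at most $m\mu(\bot)$. For these the condition of being guarded is vacuous. ∎

*Proof of Lemma 7.3:* Replacing each node by its chain in each of the linear orders in (3) shows that the dimension does not increase. It does not decrease, since $\Lambda$ embeds in $\Lambda^\circ$. Each node in the chain of $a$ has a left section of size at most $N(a)$, which gives the inequality for $S$.

Let $P\in\mathcal P(\Lambda^\circ)$. Its chain totals form a member of $\mathcal P(\Lambda)$, and its conditional distribution on each chain is non-increasing. Predict the chain by $P^*$ and the position within it by the predictor (1) of that chain. For a chain of $k$ nodes, $S\le1+\ln k$. The chain rule and Proposition 1.1 give the bound on $R_{\min}(\Lambda^\circ)$.

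Conversely, every $P\in\mathcal P(\Lambda)$ becomes a member of $\mathcal P(\Lambda^\circ)$ when spread evenly over the chains. The last claim follows by data processing. ∎

*Proof of Theorem 7.1:* Take $h=\ell-1$ and $n=q$, and choose a tower whose layers are guarded as in Lemma 7.2. Its dimension is at most $2^\ell\le d$. Lemma 7.1 gives
$$R_{\min}\le\ln m+O(1)=2\ln\Delta+O(\ln\ln\Delta).$$
By (10), each of the $q=\Delta^{\ell+1}$ nodes of $V$ has $N(a)\le1+G$. Hence $S\ge q/(1+G)$. The weights are integers not exceeding $K^h$, so Lemma 7.3 removes them within the stated errors. The upper bound on $\rho(d)$ is Theorem 6.1. ∎

*Proof of Theorem 8.1:* Suppose that such an algorithm exists. Choose $\alpha<\min\{\varepsilon/6,1/\ell\}$ small enough for the conjecture to apply.

Given a graph on $V=\{1,\dots,n\}$, let $E$ be its set of edges, written as pairs $(x,y)$ with $x<y$. Put $h=\ell-2$ and $\Delta=\lfloor n^{1/\ell}\rfloor$. Let $\Lambda$ be the double tower with roof $E$, each edge having weight $1/K$. Its dimension is at most $d$, and $\mu(\bot)\le2$ for large $n$. Form $\Lambda^\circ$ after multiplying all weights by $K$.

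We use the following test. Run the algorithm on $\Lambda^\circ$ for its allotted time, and reject if it does not return a predictor. Otherwise sum the output over the chains to obtain $Q$, and let
$$E'=\{e\in E:Q(e)\ge n^{2\alpha-1}\}.$$
Accept if $E'$ has a non-empty subgraph of minimum degree greater than $2\ln n$. This can be checked by repeatedly deleting vertices of small degree.

*Null model.* With probability $1-o(1)$,
$$\text{every set of }t\le n^{1-\alpha}\text{ vertices spans at most }t\ln n\text{ edges.}\tag{13}$$
Indeed, the expected number of edges in such a set is at most $t$, so the probability of failure is at most $\sum_{t\ge1}n^t(e/\ln n)^{t\ln n}=o(1)$.

For any $Q$, the set $E'$ has at most $n^{1-2\alpha}$ edges, and hence touches at most $n^{1-\alpha}$ vertices. When (13) holds, the test therefore rejects, whatever the algorithm returns.

*Planted model.* Let $E_1$ be the set of edges inside $Z$, and let $E_0=E\setminus E_1$. With probability $1-o(1)$, the layers are guarded, $E_0$ satisfies (13), and
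$$|Z|\sim k,\qquad |E_1|\sim\tfrac12k^{1+\alpha/2},\qquad n\le|\Lambda^\circ|\le n^{1+\alpha}.$$

We first check that $\Lambda^\circ$ is a valid input. We have $\mu(E_1)\le n^{2\alpha}\le m$, so $E_1$ is vacuously guarded. Suppose that $\mu(I)<\mu(E_0)/m$. Then at most $\mu(I)\le n^{1-\alpha}$ vertices have a copy in $I$, and (13) gives
$$U_I(E_0)\le\frac{\ln n}K=O\Big(\frac1{\ln\Delta}\Big).$$
Lemmas 7.1 and 7.3 yield $R_{\min}(\Lambda^\circ)\le(2/\ell+o(1))\ln n$, as required.

With probability at least $2/3$, the algorithm and Lemma 7.3 now provide $Q$ with
$$R(Q)\le(1-\varepsilon)(1+\alpha)\ln n\le(1-5\alpha)\ln n .$$
Let $I$ be the hereditary set generated by $E_1$. By (10), $\mu(I\setminus E_1)\le2+2G|Z|=o(\mu(E_1))$. Also $Q(E_1\setminus E')\le n^{4\alpha-1}$. Hence (2) gives, for large $n$,
$$U_I(E_1\setminus E')\le\frac{1-5\alpha}{1-4\alpha}+o(1)\le1-\alpha .$$
It follows that $E'$ contains at least $\alpha|E_1|/2$ edges inside $Z$. This exceeds $2|Z|\ln n$, so deleting vertices of degree at most $2\ln n$ cannot remove them all. The test accepts.

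Repeat the test $\lceil\ln n\rceil$ times and accept if any run accepts. The error probability is then $o(1)$ in both models, contrary to the conjecture. ∎

*Proof of Theorem 8.2:* We use a theorem of Raghavendra, Steurer and Tulsiani [19, Theorem 3.5]. Represent an edge-weighted graph by a symmetric probability distribution $\omega$ on $W\times W$, with positive marginal $\nu$. Their theorem implies that, under the hypothesis, there is an absolute constant $0<c\le1$ such that for every fixed integer $q\ge2$ the following cases are NP-hard to distinguish.

- *Yes:* $W$ has a partition into sets $W_1,\dots,W_q$ with $\omega(W_t\times W_t)\ge1/(2q)$ for all $t$.
- *No:* $\omega(B\times B)\le\nu(B)^{1+c}+q^{-2}$ for all $B\subseteq W$.

To obtain this form, fix their noise parameter $\epsilon$ so small that the expansion in the Yes case is at most $1/2$, and take their additive error to be $q^{-2}$. Their No case bounds $\omega(B\times B)$ by $\Gamma(\nu(B))+q^{-2}$, where $\Gamma(x)$ is the Gaussian noise stability of a half-line of measure $x$ at correlation $1-\epsilon/2$. Gaussian hypercontractivity gives $\Gamma(x)\le x^{2/(2-\epsilon/2)}$.

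Put $h=\ell-2$, let $\Delta$ be a large constant, and use the parameters (9). Thus $q=\Delta^\ell$. If $|W|<q$, the answer is No, so assume $|W|\ge q$.

Split each $x\in W$ into $\lceil|W|\nu(x)\rceil$ copies, and spread $\omega$ evenly over the corresponding pairs of copies. Let $V$ be the set of copies and $n=|V|$. Then $|W|\le n\le2|W|$, and each copy has marginal probability at most $2/n$. Let $\Lambda$ be the double tower under $V$ whose roof $E$ is the support of $\omega$, with weights
$$\mu(e)=GLn\,\omega(e).$$
It has dimension at most $d$ and is constructed in randomized polynomial time.

*Yes case.* At least $q/2$ of the sets $W_t$ have at most $2n/q$ copies. For such a set, let $F_t$ consist of the roof nodes with both ends among these copies, and let $I_t$ be the hereditary set generated by $F_t$. By (10),
$$\mu(F_t)\ge\frac{GLn}{2q},\qquad \mu(I_t\setminus F_t)\le\frac{6Gn}q .$$
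Thus $U_{I_t}(F_t)\ge1-12/L$. The sets $F_t$ are disjoint, so one of them has $P^*(F_t)\le2/q$. By (2),
$$R_{\min}\ge\Big(1-\frac{12}L\Big)\ln\frac q2-\ln2=\ell\ln\Delta-O(1).\tag{14}$$

*No case.* Let $Y\subseteq V$ have size $yn$ with $y\le1/\Delta$, and put $\delta=\Delta^{-c/3}$. Let $B\subseteq W$ consist of the vertices with more than a fraction $\delta$ of their copies in $Y$. The marginal probability of $Y$ is at most $2y$, so $\nu(B)\le2y/\delta$. The pairs in $Y\times Y$ with an end coming from $W\setminus B$ have total probability at most $4\delta y$. Therefore
$$\omega(Y\times Y)\le(2y/\delta)^{1+c}+q^{-2}+4\delta y\le8\delta y+q^{-2}.\tag{15}$$

Now let $I$ be non-empty and hereditary, with $\mu(I)<\mu(E)/m=GLn/m$. For large $\Delta$, this is at most $n/\Delta$. Let $Y$ be the set of elements of $V$ that occur in $I$ in either copy of the tower. Then $|Y|\le\mu(I)$, and also $n/q\le\mu(\bot)\le\mu(I)$. By (15), for large $\Delta$,
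$$\mu(I\cap E)\le GLn\,\omega(Y\times Y)\le GL\Big(8\delta+\frac1q\Big)\mu(I)\le\frac{\mu(I)}L .$$
So the roof is $(m,1/L)$-guarded. Since $\mu(\Lambda)/\mu(\bot)\le\Delta^{O(1)}$, Lemmas 7.1 and 7.2 give
$$R_{\min}\le2\ln\Delta+O(\ln\ln\Delta)\tag{16}$$
with probability $1-O(\Delta^{-2})$.

The constants in (14) and (16) do not depend on the graph. Since $2\xi<\ell$, we can fix $\Delta$ so large that any $z$ as in the theorem separates the two cases. An algorithm computing $z$ would thus put an NP-hard problem in BPP. ∎
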